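# Totally Positive Hidden Markov Multiarmed Bandits—Learning from Few-Level Sensors and from Repeated Inspections

Claude

*Autonomous unpublished manuscript*

This paper studies multiarmed bandits whose projects are hidden Markov models (HMMs) with unknown parameters. Learning a general HMM from its output is at least as hard as learning parity with noise. We show that total positivity removes this obstacle in two settings. First, suppose that all minors of the transition matrices are nonnegative and that the observation matrices are stochastically monotone with at most $L$ distinct rows. For $N$ states and $M$ symbols, the law of $T$ observations and the conditional expected rewards can then be learned to accuracy $\epsilon$, from independent episodes, in time $(TM)^{O(L\log N)}\,\mathrm{poly}(1/\epsilon)$. This is quasi-polynomial for fixed $L$ and requires no rank, separation, mixing or stationarity condition. Second, suppose that a resting project can be inspected repeatedly during training. Then transitions that are totally positive of order 2 (TP2), with monotone observations and rewards, suffice for learning in time polynomial in $T$, $M$ and $1/\epsilon$, whatever $N$ and $L$. In both settings the Gittins index policy of the learned model is near optimal.

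*Key words:* multiarmed bandits; hidden Markov model; total positivity; variation diminishing; Gittins index; computational learning theory

*MSC2020 subject classification:* Primary: 90C40; secondary: 62M05, 68Q32, 15B48

---

**1. Introduction.** In a partially observed Markov decision process (POMDP) multiarmed bandit, a scheduler divides its effort among independent projects, each of which is a Markov chain seen through a noisy sensor. It is optimal to work on the project of largest Gittins index (Gittins [7]). Krishnamurthy and Wahlberg [15] proved that this index increases in the monotone likelihood ratio (MLR) order when the transition and observation matrices are TP2 and the rewards are monotone. For large state spaces, they proposed to fit a linear index to simulated episodes by stochastic approximation. That procedure reaches a local optimum within a restricted class of policies. It leaves open whether total positivity allows the project itself, and hence its true index, to be learned efficiently from episodes.

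Some structure is needed, because HMMs can encode parity with noise (Mossel and Roch [18]). The fastest known algorithm for that problem takes time $2^{O(T/\log T)}$ (Blum et al. [3]). The known positive results are of the following kinds.

- Two-state models can be learned without further conditions (Cryan et al. [6]).
- Spectral and related methods apply when the sensor separates all distributions on the states by a quantitative margin (Mossel and Roch [18], Hsu et al. [10], Golowich et al. [9]). Mattila et al. [17] use correlations at nonconsecutive times within a moment method.
- When there are many more states than symbols, guarantees are available for generic, perturbed or suitably random parameters (Huang et al. [11], Bhaskara et al. [2], Sharan et al. [19]).
- Every HMM can be learned if one may sample the continuation of an arbitrary history (Liu and Moitra [16], following Kakade et al. [12]). An operating project does not offer such access.
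- Every HMM can be predicted with average relative entropy error $\epsilon$ from the last $(\log N)/\epsilon$ symbols, at a cost exponential in that window (Sharan et al. [20]). At the accuracy needed for the law of a whole path, this window is the entire history.

**1.1. Main results.** We give two learning methods for totally positive projects. Both allow an arbitrary initial distribution and parameters that change from play to play.

**1.1.1. Learning from ordinary episodes.** In §3 we assume that all minors of the transition matrices are nonnegative, as they are for every sampled birth–death process. We also assume that the sensor is monotone and has at most $L$ distinct output distributions, or *levels*. A threshold detector with false alarms and misses has $L=2$, however many states lie on each side of the threshold. The levels are unknown and may be arbitrarily close or linearly dependent.

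Theorem 3.1, the main result of the paper, learns such a project in time $(TM)^{O(d)}\,\mathrm{poly}(1/\epsilon)$, where $d\le L\ln(N/L)+2L$. It also shows that, within this class, the joint laws of $2d+1$ symbols determine the law of the whole path. The same theorem covers well-conditioned sensors that are constant on intervals of states, with $d=\lceil\log_2N\rceil$ for any number of levels. We know of no earlier quasi-polynomial algorithm for these models, even when $L=M=2$.

The proof follows the sign pattern of a signed combination of information states. A transition cannot create sign changes, and one suitably centered observation removes about a fraction $1/L$ of them. After $d$ such observations no cancellation remains.

**1.1.2. Learning from repeated inspections.** A project that is not worked on keeps its state, so in some applications it can be measured several times between plays. In §4 we show that such training data make the assumptions of [15] sufficient. Theorem 4.1 learns the project in polynomial time, with no dependence on $N$ or $L$.

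The results have two limitations. We do not obtain a polynomial bound from ordinary episodes: Theorem 3.1 needs more than TP2, and its exponent is linear in $N$ for a general monotone sensor with $N$ levels. Also, our time bounds concern learning and evaluating the model. Computing the indices of a known model is a separate problem, treated in [15] and, for general optimal stopping, by Chen and Goldberg [5].

In §5, examples show that the order $\log N$ is necessary and that neither the assumption on the chain nor that on the sensor can simply be dropped.

**2. The learning problem for POMDP multiarmed bandits.** There are $P$ independent projects and a discount factor $0\le\beta<1$. One project is played at each instant, and the others do not move. We describe a single project, with $t$ counting its plays.

The state $s_t$ takes values in an ordered set $\{1,\dots,N_t\}$, where $N_t\le N$, and $s_0$ has distribution $x_0$. Play number $t$ earns $R_{t-1}(s_{t-1})\in[0,1]$, moves the state according to the transition matrix $A_t$, and produces a symbol $y_t\in\{1,\dots,M\}$ from row $s_t$ of the observation matrix $B_t$. We take $N,M\ge2$. A policy $\mu$ chooses projects on the basis of the symbols seen so far, and $J_\mu$ is its expected discounted reward. The model of [15] is the case in which $A_t,B_t,R_t$ do not depend on $t$.

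The parameters are unknown. A training *episode* consists of $y_1,\dots,y_T$ and reward bits $z_0,\dots,z_T$ satisfying
$$\mathbf E[z_t\mid s_t,y_1,\dots,y_t]=R_t(s_t).$$
Episodes are independent, and the states are not recorded. If only the law of the symbols is wanted, take $R_t=0$.

**2.1. Information state formulation.** A prime denotes transposition, $\circ$ is the entrywise product, and $\mathbf 1$ is a vector of ones. Let $B_t(m)$ be the diagonal matrix formed from column $m$ of $B_t$. For a word $w=(w_{t+1},\dots,w_u)$ on the times in $(t,u]$, put
$$G(w)=B_u(w_u)A_u'\cdots B_{t+1}(w_{t+1})A_{t+1}'. \tag{1}$$
The empty word gives the identity. For a set $e$ of such words, put $G(e)=\sum_{w\in e}G(w)$.

For a history $h=(h_1,\dots,h_t)$, let $\alpha(h)=G(h)x_0$, and define $\alpha(e)$ likewise. The history has probability $p(h)=\mathbf 1'\alpha(h)$. When $p(h)>0$, its information state is $x(h)=\alpha(h)/p(h)$ and its expected reward is $r(h)=R_t'x(h)$.

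DEFINITION 2.1. An *$\epsilon$-model* over the horizon $T$ consists of distributions $q(\cdot\mid h)$ of the next symbol, for $|h|<T$, and numbers $\hat r(h)\in[0,1]$, for $|h|\le T$, such that
$$\sum_{|h|=T}|p(h)-q(h)|\le\epsilon,\qquad \sum_{|h|=t}p(h)\,|r(h)-\hat r(h)|\le\epsilon\quad(0\le t\le T). \tag{2}$$
Here $q(h)$ is the product of the conditional probabilities along $h$.

We will repeatedly use the following consequence of the triangle inequality. For probability vectors $\nu,\tilde\nu$ and numbers $a,\tilde a\ge0$,
$$a\|\nu-\tilde\nu\|_1\le2\|a\nu-\tilde a\tilde\nu\|_1. \tag{3}$$

**2.2. From learned models to Gittins indices.** A model defines a fully observed *surrogate* project. Its state is the history, its transitions are $q$, and its reward is $\hat r$ for the first $T$ plays and zero afterwards. Write $\gamma(h)$ and $\hat\gamma(h)$ for the true and surrogate Gittins indices, on the retirement scale of [15].

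PROPOSITION 2.1. *Let $0<\epsilon<1$ and $T=2\lceil\ln(4/\epsilon)/(1-\beta)\rceil$. Suppose each project has an $\epsilon_0$-model, where $\epsilon_0=\epsilon/(8PT)$.*

(i) *The Gittins index policy $\hat\mu$ of the surrogates satisfies $J_{\hat\mu}\ge\sup_\mu J_\mu-\epsilon/(1-\beta)$.*

(ii) *For each project and each $t\le T/2$, $\ \sum_{|h|=t}p(h)|\gamma(h)-\hat\gamma(h)|\le\epsilon/(1-\beta)^2$.*

PROOF. (i) Fix a policy and generate the first $T$ symbols of every project in advance. In the reward of the first $T$ instants, each term $r(y_1,\dots,y_t)$ of each project occurs at most once. Replacing $r$ by $\hat r$ therefore changes the expectation by at most $PT\epsilon_0$. Replacing $p$ by $q$ then changes it by at most $P\epsilon_0/(1-\beta)$. Later instants contribute between $0$ and $\beta^T/(1-\beta)$ in either model. So the two values of any policy differ by at most $\epsilon/(2(1-\beta))$. The policy $\hat\mu$ is optimal for the surrogates [7], which gives (i).

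(ii) The number $(1-\beta)\gamma(h)\in[0,1]$ is the zero of
$$\Phi_h(\lambda)=\sup_{\tau\ge1}\mathbf E\Big[\sum_{j<\tau}\beta^j\big(r(y_1,\dots,y_{t+j})-\lambda\big)\ \Big|\ h\Big],$$
where $\tau$ ranges over stopping times. This function decreases at rate at least one. Hence $(1-\beta)|\gamma(h)-\hat\gamma(h)|\le\sup_{\lambda\in[0,1]}|\Phi_h(\lambda)-\hat\Phi_h(\lambda)|$, where $\hat\Phi_h$ is the surrogate version. Make the same three comparisons as in (i), using (3) for the conditional laws. The $p$-average of the supremum is at most $T\epsilon_0+(2\epsilon_0+\beta^{T/2})/(1-\beta)\le\epsilon/(1-\beta)$. $\square$

It therefore suffices to learn an $\epsilon$-model of one project.

**3. Learning from ordinary episodes.** For an observation matrix $B=(b_{im})$, let $S_m(i)=\sum_{l>m}b_{il}$, so that $S_0=\mathbf 1$ and $S_M=0$. Call $B$ *stochastically monotone* if every $S_m(i)$ is nondecreasing in $i$. This holds whenever $B$ is TP2. We assume (A1) together with one of (A2) and (A3).

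ASSUMPTION (A1). Every $A_t$ is totally nonnegative, that is, all its minors are nonnegative.

ASSUMPTION (A2). Every $B_t$ is stochastically monotone and has at most $L$ distinct rows, where $2\le L\le N$.

ASSUMPTION (A3). For every $t$, the states split into intervals on which the row of $B_t$ is constant. The indicator vector $\mathbf 1_I$ of each such interval equals $B_t\chi_I$ for some $\chi_I\in[-\kappa,\kappa]^M$.

Under (A2), monotonicity forces the states that share a row to form an interval. In both cases we call the intervals *levels*. Under (A3) there are at most $M$ levels, since their indicators are linearly independent, and $\kappa\ge1$.

Set $\varphi(1)=1$, and for $n\ge2$ define
$$\begin{aligned}
\varphi(n)&=n-\max\{1,\lfloor n/L\rfloor\}, & C&=4TM &&\text{under (A2)},\\
\varphi(n)&=\lceil n/2\rceil, & C&=4TM^2\kappa &&\text{under (A3)}.
\end{aligned}\tag{4}$$
The function $\varphi$ is nondecreasing. Let $d$ be the least number of iterations of $\varphi$ that take $N$ to $1$, and put
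$$K=C^d. \tag{5}$$
Under (A3), and under (A2) with $L=2$, we have $d=\lceil\log_2N\rceil$. Under (A2) in general, $\varphi(n)-(L-1)\le(1-1/L)(n-(L-1))$. So $\lceil L\ln(N/L)\rceil$ iterations reach a value at most $2L-1$, and
$$d\le\min\{N-1,\ L\ln(N/L)+2L\}. \tag{6}$$
Since $\varphi(n)\ge n/2$, we also have $N\le2^d$. Thus $N,T,M\le K$.

The following is the main result of the paper. The learner is given $T$, $M$ and the bounds $N$ and $L$ (or $\kappa$).

THEOREM 3.1. *Suppose that* (A1) *and either* (A2) *or* (A3) *hold.*

(i) *For $\epsilon,\delta\in(0,1)$, the algorithm of §3.2 uses $K^{O(1)}\epsilon^{-4}\ln(2/\delta)$ episodes and returns an $\epsilon$-model with probability at least $1-\delta$. Its running time, and the time needed to evaluate $q(\cdot\mid h)$ and $\hat r(h)$ at any history, are polynomial in $K$, $1/\epsilon$ and $\ln(1/\delta)$.*

(ii) *Suppose two projects satisfy the same assumptions, and their symbols have the same joint law at every set of at most $2d+1$ times. Then $(y_1,\dots,y_T)$ has the same law in both.*

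REMARK 3.1. Assumption (A1) holds for the transition matrices of birth–death processes (Karlin and McGregor [14]). It also holds for diagonally dominant tridiagonal matrices, for row-normalized Gaussian kernels $\exp(-(j-ai)^2/c)$ with $a\ge0$ and $c>0$, and for products of such matrices (see Karlin [13]). Under (A2), the bound involves no singular value, spectral gap or minimum probability. The chain may be transient, and its parameters need not be identifiable.

**3.1. Low-order tests determine all predictions.** A *test of order $j$* is an event $\{y_{t_1}>m_1,\dots,y_{t_j}>m_j\}$ with distinct times and with $1\le m_1,\dots,m_j<M$. The sure event has order zero. A test whose times lie in $(t,u]$ is identified with a set of words on $(t,u]$. Let $\mathcal E_t$ be the set of tests of order at most $d$ on $(0,t]$. It has at most $(TM)^d\le K$ elements.

THEOREM 3.2. *Under the assumptions of Theorem 3.1, the following hold for every real vector $v$ indexed by the states at time $t$.*

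(i) *Let $t\le u\le T$, and let $f$ be a vector with entries in $[-1,1]$ indexed by the states at time $u$. Then*
$$\sum_w|f'G(w)v|\ \le\ K\max_e\ \max\big\{|f'G(e)v|,\ |\mathbf 1'G(e)v|\big\}, \tag{7}$$
*where $w$ ranges over all words on $(t,u]$ and $e$ over the tests of order at most $d$ on $(t,u]$.*

(ii) *We have*
$$\sum_{|h|=t}|v'\alpha(h)|\ \le\ K\max_{e\in\mathcal E_t}|v'\alpha(e)|. \tag{8}$$

REMARK 3.2. Take $f=\mathbf 1$ and let $v$ be the difference of two information states, which need not be MLR comparable. Then (7) says that if the entire future distinguishes them, so does a test on $d$ symbols, with a loss of at most a factor $K$. The test times cannot be confined to the next $d$ steps. If $s_{t+1}=\min\{s_t+1,N\}$ and the sensor reports whether $s_t=N$, then states $1$ and $2$ give identical symbols for $N-3$ steps.

PROOF OF THEOREM 3.2. Delete the zero entries of a vector, and call the maximal stretches of constant sign its *sign blocks*. We use the following classical result.

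LEMMA 3.1 (VARIATION DIMINISHING; KARLIN [13, Chapter 5]). *If $A$ is totally nonnegative, then $A'v$ has no more sign blocks than $v$.*

The next lemma shows how an observation removes blocks.

LEMMA 3.2. *Let $v$ have at most $n$ sign blocks, where $n\ge1$, and let $B$ be one of the observation matrices. There is a state $i$ with the following property.*

(a) *Under* (A2), *for every $m$ the vector $(S_m-S_m(i)\mathbf 1)\circ v$ has at most $\varphi(n)$ sign blocks.*

(b) *Under* (A3), *for every level $I$ not containing $i$, the vector $\mathbf 1_I\circ v$ has at most $\varphi(n)$ sign blocks.*

*Proof of Lemma 3.2.* Since $\varphi$ is nondecreasing, we may assume that $v\ne0$ has exactly $n$ blocks. If $n=1$, take $i=1$. All the multipliers are then nonnegative. Now let $n\ge2$.

(a) The multiplier $S_m-S_m(i)\mathbf 1$ is nonpositive below $i$, zero on the level of $i$, and nonnegative above $i$.

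If $n<L$, let $i$ be the last state of the first block. The surviving entries of that block change sign and join the second block. At most $n-1$ blocks remain.

If $n\ge L$, note that each boundary between levels is straddled by at most one block. So at least $n-L+1$ blocks lie inside single levels. Some level therefore contains at least $\lceil(n-L+1)/L\rceil=\lfloor n/L\rfloor\ge1$ whole blocks. Choose $i$ in that level, so that those blocks vanish. Because the level contains a whole block, no other block has entries on both sides of it. Each other block thus has constant sign after multiplication, or vanishes. At most $n-\lfloor n/L\rfloor$ blocks remain.

(b) Let $i$ be the last state of block number $\lfloor n/2\rfloor$. A level below that of $i$ meets at most $\lfloor n/2\rfloor$ blocks, and a level above it meets at most $\lceil n/2\rceil$. This proves the lemma.

We now prove (i). Fix $u$ and $f$. Let $\Gamma_t(v)$ denote the left side of (7), which is a seminorm in $v$. Let $\|v\|_{t,j}$ denote the maximum in (7), taken over tests of order at most $j$. We show by induction on $j$ that, for all $t\le u$,
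$$\Gamma_t(v)\le C^j\|v\|_{t,j}\quad\text{if $v$ has at most $n$ sign blocks and }\varphi^j(n)=1, \tag{9}$$
where $\varphi^j$ is the $j$-fold iterate. The case $n=N$, $j=d$ is (7).

For $j=0$ the vector $v$ has one sign. Hence $\Gamma_t(v)\le\|v\|_1=|\mathbf 1'v|\le\|v\|_{t,0}$.

Let $j\ge1$. Put $v_t=v$ and $v_s=A_s'v_{s-1}$ for $t<s\le u$. By Lemma 3.1, each $v_s$ has at most $n$ blocks. Apply Lemma 3.2 to $v_s$ and $B_s$ to obtain a state $i_s$, and let $c_s(\cdot)$ be row $i_s$ of $B_s$. Replacing the matrices $B_s(w_s)$ by the scalars $c_s(w_s)$, one at a time in chronological order, gives the identity
$$G(w)v=\Big(\prod_{t<l\le u}c_l(w_l)\Big)v_u+\sum_{s=t+1}^u\Big(\prod_{t<l<s}c_l(w_l)\Big)G(w_{s+1},\dots,w_u)\,\big(B_s(w_s)v_s-c_s(w_s)v_s\big).$$
Apply $f'$, take absolute values, and sum over $w$. Each $c_l$ is a probability vector, so
$$\Gamma_t(v)\le|f'v_u|+\sum_{s=t+1}^u\sum_{m=1}^M\Gamma_s\big(B_s(m)v_s-c_s(m)v_s\big). \tag{10}$$
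The first term is at most $\|v\|_{t,j}$.

Suppose (A2) holds. Put $v_{s,m}=(S_m-S_m(i_s)\mathbf 1)\circ v_s$, with $S_m$ formed from $B_s$. Then $v_{s,0}=v_{s,M}=0$ and
$$B_s(m)v_s-c_s(m)v_s=v_{s,m-1}-v_{s,m}.$$
For $1\le m<M$ and a test $e$ on $(s,u]$,
$$G(e)v_{s,m}=G(\{y_s>m\}\cap e)v-S_m(i_s)\,G(e)v,$$
where the tests on the right are regarded as tests on $(t,u]$. Hence $\|v_{s,m}\|_{s,j-1}\le2\|v\|_{t,j}$. Since $v_{s,m}$ has at most $\varphi(n)$ blocks, the induction hypothesis and (10) give
$$\Gamma_t(v)\le\big(1+4T(M-1)C^{j-1}\big)\|v\|_{t,j}\le C^j\|v\|_{t,j}.$$

Suppose instead that (A3) holds. Let $b_I(\cdot)$ be the row of $B_s$ on level $I$. Then
$$B_s(m)v_s-c_s(m)v_s=\sum_{I\not\ni i_s}\big(b_I(m)-c_s(m)\big)\,\mathbf 1_I\circ v_s,\qquad \|b_I-c_s\|_1\le2.$$
Also $\mathbf 1_I=\chi_I(1)\mathbf 1+\sum_{1\le m<M}(\chi_I(m+1)-\chi_I(m))S_m$, so $\|\mathbf 1_I\circ v_s\|_{s,j-1}\le2M\kappa\|v\|_{t,j}$. The induction hypothesis and (10) now give
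$$\Gamma_t(v)\le\big(1+4T(M-1)M\kappa\,C^{j-1}\big)\|v\|_{t,j}\le C^j\|v\|_{t,j}.$$
This proves (9), and hence (i).

For (ii), the case $t=0$ is trivial. Otherwise, let $\pi_l$ be the distribution of $s_l$, and discard states of probability zero. Consider the reversed chain $s_t,s_t,s_{t-1},\dots,s_1$, which emits $y_t,\dots,y_1$. Its first transition matrix is the identity, and the others have the form
$$\operatorname{diag}(\pi_l)^{-1}A_l'\operatorname{diag}(\pi_{l-1}).$$
These matrices are stochastic and totally nonnegative. The restricted observation matrices still satisfy (A2) or (A3). Apply (i) to this chain, with initial vector $\pi_t\circ v$ and $f=\mathbf 1$. The term belonging to a history $h$ is the absolute value of $\sum_i v(i)\,\mathbf P(s_t=i,\ h)=v'\alpha(h)$, and likewise for tests. This is (8). $\square$

REMARK 3.3. Removing one sign change with a monotone multiplier is the classical device behind Descartes' rule of signs. The additional point here is that a whole level can be removed at once, and that the gain survives the motion of the chain. Halving arguments also give logarithmic-order identification in static problems: see Wigderson and Yehudayoff [21] for sparse populations, and Chen and Moitra [4] for mixtures of subcubes.

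We use Theorem 3.2 through the following lemma. Its proof is the barycentric spanner argument of Awerbuch and Kleinberg [1].

LEMMA 3.3. *Let $(a_i)$ and $(b_e)$ be finite families of vectors in a space of dimension at most $N$. Suppose $\sum_i|v'a_i|\le K\max_e|v'b_e|$ for all $v$. Then one can write $a_i=\sum_e\theta_i(e)b_e$ with $\sum_i\|\theta_i\|_1\le NK$.*

PROOF. By hypothesis, each $a_i$ lies in the span of the $b_e$. Among the $b_e$, choose a basis $b_{e_1},\dots,b_{e_n}$ of that span with maximal volume, and let $v_1,\dots,v_n$ be the dual basis. By Cramer's rule, $|v_j'b_e|\le1$ for all $j$ and $e$. Then $a_i=\sum_j(v_j'a_i)b_{e_j}$ and $\sum_j\sum_i|v_j'a_i|\le nK$. $\square$

Let $\mathcal F_t$ consist of the random variables $1_e$ and $1_ez_u$, where $t\le u\le T$ and $e$ is a test of order at most $d$ on $(t,u]$. It contains the constant $1$ and the bit $z_t$, and has at most $(T+2)K$ elements. Set $\psi_F=G(e)'\mathbf 1$ if $F=1_e$, and $\psi_F=G(e)'R_u$ if $F=1_ez_u$. Theorem 3.2 and Lemma 3.3 give coefficient vectors $\theta_h$ and $\zeta_w$ such that
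$$\alpha(h)=\sum_{e\in\mathcal E_t}\theta_h(e)\,\alpha(e),\qquad\sum_{|h|=t}\|\theta_h\|_1\le NK, \tag{11}$$
$$G(w)'f=\sum_{F\in\mathcal F_t}\zeta_w(F)\,\psi_F,\qquad\sum_w\|\zeta_w\|_1\le NK. \tag{12}$$
In (12), the times $t\le u$ and the vector $f\in\{\mathbf 1,R_u\}$ are fixed, and $w$ ranges over the words on $(t,u]$. For the empty history we take $\theta_h=1$.

**3.2. Learning algorithm.** Multiplying estimated prediction matrices could amplify errors by a factor $K$ at each step. Instead, for each history we solve one linear program involving all its prefixes. Related optimization steps control error growth in the query-based algorithms of Liu and Moitra [16] and Golowich et al. [8]. Set
$$\xi=\frac{\epsilon}{10T},\qquad\Lambda=\frac{TNK}{\xi},\qquad\eta=\frac{\xi}{5TMNK\Lambda}. \tag{13}$$

*Step 1 (moments).* Use sample averages to estimate the matrices
$$\begin{aligned}
H_t(F,e)&=\mathbf E[F\,1_e]=\psi_F'\alpha(e), && F\in\mathcal F_t,\ e\in\mathcal E_t,\\
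H_{t,m}(F,e)&=\mathbf E[F\,1_{\{y_t=m\}}1_e]=\psi_F'B_t(m)A_t'\alpha(e), && F\in\mathcal F_t,\ e\in\mathcal E_{t-1},
\end{aligned}\tag{14}$$
for all $t\le T$ and all $m$, to entrywise accuracy $\eta$. The estimates $\hat H_t$ and $\hat H_{t,m}$ are the stored model. The next two steps define $q(\cdot\mid h)$ and $\hat r(h)$ by recursion on $t=|h|$.

*Step 2 (linear program).* The numbers $q_s=q(h_1,\dots,h_s)$, $0\le s\le t$, are already defined, with $q_0=1$. Put $\theta_0=1$. Using a fixed deterministic algorithm, look for vectors $\theta_s\in\mathbb R^{\mathcal E_s}$, $1\le s\le t$, such that
$$\|\theta_s\|_1\le\Lambda q_s,\qquad\|\hat H_s\theta_s-\hat H_{s,h_s}\theta_{s-1}\|_\infty\le2\eta\Lambda q_{s-1}. \tag{15}$$
Call $h$ *feasible* if they exist.

*Step 3 (output).* If $h$ is infeasible, let $q(\cdot\mid h)$ be uniform and let $\hat r(h)=0$. Otherwise put
$$\hat\rho(h)=(\hat H_t\theta_t)(z_t),\qquad \hat p(hm)=(\hat H_{t+1,m}\theta_t)(1)\quad\text{if }t<T.$$
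Let $q(m\mid h)$ be proportional to the positive part of $\hat p(hm)$, or uniform if all these parts vanish. Round this distribution to a fixed rational grid, with $\ell_1$ error at most $\xi$. Let $\hat r(h)$ be $\hat\rho(h)/q(h)$ truncated to $[0,1]$, or zero if $q(h)=0$.

**3.3. Proof of Theorem 3.1.** There are $K^{O(1)}$ entries in (14), each the mean of a variable in $[0,1]$, and $\eta=\epsilon^2/(500T^4MN^2K^2)$. Hoeffding's inequality gives the stated number of episodes. Evaluating the model at a history requires at most $T+1$ linear programs with $K^{O(1)}$ variables and constraints. Because of the rounding in Step 3, their coefficients have polynomial bit length. This proves the time bounds.

It remains to show that we obtain an $\epsilon$-model whenever all estimates are within $\eta$.

*Most histories are feasible.* Try the coefficients (11) of the prefixes of $h$ in (15). They satisfy $H_s\theta_s=H_{s,h_s}\theta_{s-1}$ exactly. If they meet the norm constraints, they also meet the other constraints, because the estimation error is at most $\eta\Lambda(q_s+q_{s-1})$. So an infeasible history has a nonempty prefix $g$ with $q(g)<\|\theta_g\|_1/\Lambda$. By (11),
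$$\sum_{|h|=t,\ h\text{ infeasible}}q(h)\le TNK/\Lambda=\xi. \tag{16}$$

*Feasible histories are evaluated accurately.* For feasible $h$, put
$$v_s=\sum_e\theta_s(e)\alpha(e),\qquad\Delta_s=v_s-B_s(h_s)A_s'v_{s-1}.$$
These vectors may depend on all of $h$. However, (14) and (15) give a bound that depends only on a prefix:
$$\max_{F\in\mathcal F_s}|\psi_F'\Delta_s|=\|H_s\theta_s-H_{s,h_s}\theta_{s-1}\|_\infty\le4\eta\Lambda\,q(h_1,\dots,h_{s-1}). \tag{17}$$
Since $v_0=x_0$, we have $v_t-\alpha(h)=\sum_{s=1}^tG(h_{s+1},\dots,h_t)\Delta_s$. Combining this with (12) for $f=\mathbf 1$, and with (17), yields
$$|\hat p(hm)-p(hm)|\le\eta\Lambda q(h)+4\eta\Lambda\sum_{s=1}^tq(h_1,\dots,h_{s-1})\,\|\zeta_{(h_{s+1},\dots,h_t,m)}\|_1.$$
Sum the right side over all $h$ of length $t$ and all $m$. In term $s$, the prefix contributes $1$, the symbol $h_s$ contributes $M$, and the suffix contributes at most $NK$. The same calculation with $f=R_t$ applies to $\hat\rho$. Since $5\eta\Lambda TMNK=\xi$, we obtain, for histories of length $t$,
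$$\sum_{h\text{ feasible}}\sum_m|\hat p(hm)-p(hm)|\le\xi,\qquad\sum_{h\text{ feasible}}|\hat\rho(h)-p(h)r(h)|\le\xi. \tag{18}$$
Neither (16) nor (18) assumes that $q$ is close to $p$. For this reason the errors only add.

*Accumulation of errors.* Let $D_t=\sum_{|h|=t}|p(h)-q(h)|$. Then $D_0=0$ and
$$D_{t+1}\le D_t+\sum_{|h|=t}\min\{p(h),q(h)\}\,\|p(\cdot\mid h)-q(\cdot\mid h)\|_1.$$
Infeasible histories contribute at most $2\xi$ by (16). Feasible ones contribute at most $2\xi$ before rounding, by (3) and (18), and rounding adds at most $\xi$. Hence $D_t\le5T\xi=\epsilon/2$ for all $t\le T$.

For feasible $h$, the number $q(h)\hat r(h)$ is the projection of $\hat\rho(h)$ onto $[0,q(h)]$, whereas $p(h)r(h)\in[0,p(h)]$. Therefore
$$|q(h)\hat r(h)-p(h)r(h)|\le|\hat\rho(h)-p(h)r(h)|+(p(h)-q(h))^+.$$
For infeasible $h$, the left side is at most $q(h)+(p(h)-q(h))^+$. Its sum over all $h$ is thus at most $2\xi+D_t/2$. Consequently
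$$\sum_{|h|=t}p(h)|r(h)-\hat r(h)|\le2\xi+\tfrac32D_t\le\epsilon.$$
This proves (i).

For (ii), give both projects zero rewards. Each entry of (14) involves at most $2d+1$ symbols, so the two projects have the same moment matrices. Run Steps 2 and 3 on these exact matrices. The result is an $\epsilon$-model of both projects. As $\epsilon$ is arbitrary, their laws coincide. $\square$

**4. Learning from repeated inspections under TP2.** We now replace (A1)–(A3) by the following assumptions, which contain the structural setting of [15, §4]. The number of distinct rows is unrestricted.

ASSUMPTION (B1). Every $A_t$ is TP2, that is, its minors of order 2 are nonnegative.

ASSUMPTION (B2). Every $B_t$ is stochastically monotone.

ASSUMPTION (B3). Every $R_t$ is nondecreasing in the state.

An *inspection* at time $t$ returns a symbol from row $s_t$ of $B_t$ and a bit of mean $R_t(s_t)$, without moving the state. All these symbols and bits are independent given the state path. At time $0$ the symbol is taken to be $1$. Several inspections are allowed at each time during training. The scheduler still sees only one symbol per play.

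THEOREM 4.1. *Under* (B1)–(B3), *and with repeated inspections in training, an $\epsilon$-model can be learned with probability at least $1-\delta$. The numbers of episodes and inspections and the running time are polynomial in $T$, $M$, $1/\epsilon$ and $1/\delta$, and do not depend on $N$. The model is an explicit time-varying HMM with a number of states polynomial in $T$, $M$ and $1/\epsilon$.*

PROOF. We start from an ordering property.

LEMMA 4.1. *Assume* (B1), *and let $g_t$ be a nondecreasing function of $s_t$ for each $t$. Order the strings $(g_0,\dots,g_t)$ by their entries at the last position where they differ. On strings of positive probability, the conditional distribution of $s_{t+1}$ is MLR increasing in this order.*

*Proof of Lemma 4.1.* At the last position where two strings differ, the two filtered distributions have disjoint, ordered supports. The matrix with these two rows is therefore TP2. Every later step multiplies it by a TP2 transition matrix or by a common nonnegative diagonal matrix, and then rescales the rows. By the Cauchy–Binet formula it remains TP2. This proves the lemma.

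Choose
$$\Delta=\frac1{\lceil24(T+1)/\epsilon\rceil},\qquad Q=\frac M\Delta+1,\qquad\omega=\frac{\epsilon}{24(T+1)Q}.$$

*Step 1 (grades).* Let $\sigma_t(i)=\sum_{m=1}^{M-1}S_m(i)+R_t(i)\in[0,M]$, with $S_m$ formed from $B_t$. This is the mean of $y-1+z$ for an inspection $(y,z)$ of state $i$. Draw $U$ uniformly from $[0,1)$, once and for all, and define the *grade*
$$g_t=\lfloor\sigma_t(s_t)/\Delta+U\rfloor\in\{0,\dots,Q-1\}.$$
All summands of $\sigma_t$ are nondecreasing. The laws of an inspection at states $i$ and $j$ therefore differ by at most $2|\sigma_t(i)-\sigma_t(j)|$ in $\ell_1$. This is at most $2\Delta$ when the grades agree.

Consider the *graded process*, in which $(y_t,z_t)$ is drawn from its average law given $g_t$. Its joint law on times $0,\dots,T$ is within $2(T+1)\Delta$ of the true one. For now, suppose that the training data reveal the grades, together with one inspection $(y_t,z_t)$ at each time.

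*Step 2 (cells).* We partition the grade strings at time $t$ into intervals of the order in Lemma 4.1, called *cells*. Let $C_t$ be the cell of $(g_0,\dots,g_t)$. At time $-1$ there is one cell, containing the empty string. We maintain two properties:

- there are at most $2/\omega+1$ cells;
- each cell is a single string or has probability at most $2\omega$.

Given the cells at time $t-1$, use fresh episodes to estimate the law of $(C_{t-1},g_t,y_t,z_t)$ within $\omega$ in $\ell_1$. Its support has at most $2MQ(2/\omega+1)$ points. So a polynomial total number $n_0$ of episodes makes all $T+1$ estimates accurate with probability at least $1-\delta/2$.

The sets $\{C_{t-1}=c,\ g_t=g\}$ are intervals, and each is a single string or has probability at most $2\omega$. Starting from these, merge adjacent intervals as long as some adjacent pair has total empirical probability at most $\omega$. A merged interval has true probability at most $2\omega$. At the end, every adjacent pair has empirical probability greater than $\omega$, so at most $2/\omega+1$ intervals remain. These are the new cells. Note that $C_t$ is a function of $(C_{t-1},g_t)$.

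*Step 3 (the model).* The hidden state is $(C_{t-1},g_t)$. Draw $g_t$ from its empirical law given $C_{t-1}$, and draw $(y_t,z_t)$ from its empirical law given $g_t$. Conditional laws on events of empirical probability zero are arbitrary.

By Lemma 4.1, the true laws of $g_t$ given the previous grades are stochastically ordered. Two such laws differ in $\ell_1$ by at most twice the difference of their means. The mean is monotone and takes values in $[0,Q]$, so its oscillations over the cells sum to at most $Q$. Cells with one string have no oscillation. Hence conditioning on $C_{t-1}$ alone has expected $\ell_1$ error at most $4\omega Q$.

By (3), each of the two empirical conditional laws adds expected error at most $2\omega$. The $\ell_1$ distance between two path laws is at most the sum of the one-step errors, averaged under either law. We average under the graded process. The joint law of all $(y_t,z_t)$ in the model is then within
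$$(T+1)(2\Delta+4\omega Q+4\omega)\le\epsilon/2$$
of the true law.

Let $q$ be the model's law of the symbols, and let $\hat r(h)$ be its conditional probability that $z_t=1$ given $h$. Both are computed by the usual HMM filter, with arbitrary values when $q(h)=0$. The sums $\sum_h|p(h)-q(h)|$ and $\sum_h|p(h)r(h)-q(h)\hat r(h)|$ are each at most $\epsilon/2$. This implies (2).

*Step 4 (estimating the grades).* Replace $\sigma_t(s_t)$ by the average $\hat\sigma$ of $y-1+z$ over $n$ further inspections. Since $U$ is independent of the data, a grade is wrong with probability at most
$$\mathbf E|\hat\sigma-\sigma_t(s_t)|/\Delta\le M/(2\Delta\sqrt n).$$
Take $n\ge\big(Mn_0(T+1)/(\Delta\delta)\big)^2$. Then all grades in the training data are correct with probability at least $1-\delta/2$. On this event, the algorithm coincides with the one just analyzed. $\square$

**4.1. Discussion.** Lemma 4.1 is in the spirit of the comparable information states in [15, §4.1, Example 2]. The true information states need not be comparable. The proof shows that they can nevertheless be handled through a graded process whose information states are.

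The model in Theorem 4.1 is described by polynomially many bits. By minimum distance estimation (Yatracos [22]), polynomially many *ordinary* episodes therefore determine the law of the symbols to accuracy $O(\epsilon)$ under (B1)–(B3), if exponential computation is allowed. What repeated inspections provide is computational efficiency.

**5. Examples.** The first example concerns the order $2d+1$ in Theorem 3.1(ii). The other two concern the assumptions.

EXAMPLE 1 (Logarithmic order is necessary). Let $L\ge2$, $j\ge1$, $N=L^j$, $M=2$ and $T=j(L-1)$. We construct two projects satisfying (A1) and (A2) whose laws differ but agree at every set of $T-1$ times.

Divide time into $j$ stages of $L-1$ steps. In stage $i$ there are $L^{j-i+1}$ states, split into equal levels $l=0,\dots,L-1$. Level $l$ emits symbol $2$ with probability $l/(L-1)$. The state moves only between stages. From stage $i$ to stage $i+1$ it moves by the row-normalized Cauchy matrix $W_i$, whose $(a,b)$ entry is proportional to $1/(a+b)$. Let $W_j$ be a column of ones. All minors of these matrices are positive, so the square block of $W_i$ belonging to any level is invertible.

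Put $v^{(j+1)}=1$. Working backwards, choose the part of $v^{(i)}$ on level $l$ so that $W_i'$ maps it to $(-1)^l\binom{L-1}{l}v^{(i+1)}$. The probability of a word in one stage is a polynomial in $l$ of degree $L-1$, and the alternating binomial sum extracts a fixed nonzero multiple of its leading coefficient. Hence, for a constant $c\ne0$,
$$\mathbf 1'G(h)v^{(1)}=c\,(-1)^{\#\{t:\,h_t=1\}}\qquad(|h|=T).$$
Summing over $h$ shows that $\mathbf 1'v^{(1)}=0$. For small $a>0$, the initial distributions $N^{-1}\mathbf 1\pm av^{(1)}$ give the required projects. Thus marginals of order $(L-1)\log_LN$ can be necessary. For fixed $L$, the order in Theorem 3.1(ii) is optimal up to a constant factor.

EXAMPLE 2 (A monotone sensor is not enough). In parity with noise, one sees $T-1$ uniform bits followed by a noisy parity of an unknown subset of them. Following Mossel and Roch [18], let the state be the current bit together with the parity of the earlier relevant bits. Order the four states first by the current bit. The sensor that reports this bit satisfies (A2) with $L=2$, and also (A3). Repeated inspections reveal nothing new. So without its assumption on the transitions, either Theorem 3.1 or Theorem 4.1 would learn parity with noise in polynomial time.

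EXAMPLE 3 (Total nonnegativity is not enough). For the same process, let the state be $(c,a)$, where $c$ counts the ones among the earlier relevant bits and $a$ is the current bit. Order the states first by $c$. A transition applies the nondecreasing map $(c,a)\mapsto c+a$ or $(c,a)\mapsto c$, according to whether the current bit is relevant. It then splits the new count $c$ into $(c,0)$ and $(c,1)$. The split is fair except at the last step, where it depends on the parity of $c$.

Both operations have totally nonnegative matrices, so (A1) holds with $N\le2T$. The sensor has two distinct rows, but they alternate along the states. So if Theorem 3.1 held for arbitrary sensors with two distinct rows, parity with noise could be learned in quasi-polynomial time.

**6. Conclusion.** Total positivity makes hidden Markov projects learnable in two settings. With totally nonnegative transitions and a monotone sensor having a bounded number of levels, marginals of logarithmic order determine the output law, and ordinary episodes suffice for learning in quasi-polynomial time. With repeated inspections, TP2 transitions and monotone observations and rewards suffice for learning in polynomial time, independently of the number of states. In each case the Gittins index policy of the learned model is near optimal. It remains open whether every TP2 project can be learned in polynomial, or even quasi-polynomial, time from ordinary episodes.
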